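\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{{\mathrm{F}}}
\def\t{{\scriptscriptstyle\top}}
\def\eps{\epsilon}
\def\ii{\mathrm{i}}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\title{A Sample-Optimal, Gap-Free Method of Moments\\ for Multi-View Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The component means of a three-view mixture can be estimated from moments of order two and three. Existing guarantees for efficient estimators lose polynomial factors in the number $k$ of components or in condition numbers, and they deteriorate as the means being estimated approach one another. This work gives a polynomial-time method of moments without these losses. Suppose the views have conditional second moments at most one, the mixing weights are at least $w$, and the mean matrices of the first two views have $k$-th singular values at least $\alpha_1$ and $\alpha_2$. Then $O(\log(1/\delta)/(w\alpha_1\alpha_2\eps)^2)$ samples suffice to estimate all $k$ means of the third view within Euclidean distance $\eps$, with probability $1-\delta$. These means may be linearly dependent or even equal. A lower bound for discrete models matches the result up to an absolute constant. If no symbol of a discrete model has probability above $p$, the sample size can be multiplied by $p$, up to logarithmic factors, and this too is optimal.
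\end{abstract}

\section{Introduction}

In a multi-view mixture model, several observations are conditionally independent given a hidden label with $k$ values. Latent class models, single-topic document models, mixtures of product distributions and hidden Markov models (HMMs) all have this structure. The basic statistical task is to estimate the conditional mean of a view under each label, from unlabeled data.

\citet{AHK12} showed that low-order moments suffice for this task. From the second- and third-order moments they form a family of commuting matrices, the observable operators, whose joint eigenvalues are the means of the third view. Their estimator diagonalizes one random member of the empirical family and uses its eigenvectors for all the others. The accuracy of those eigenvectors depends on the eigenvalue gaps of a random projection. As a result, the error bound in their main theorem carries the factor
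\begin{equation}\label{eq:old}
k^5\cdot\kappa(M_1)^4\cdot\frac{\mu_{\max}}{\gamma}\cdot\frac{\ln(k/\delta)}{\delta}.
\end{equation}
Here $\kappa(M_1)$ is the condition number of the first view's mean matrix, $\mu_{\max}$ is the largest norm of a third-view mean, $\gamma$ is the smallest distance between two such means, and $\delta$ is the failure probability. Later tensor methods have smaller exponents, but they whiten all three views and so depend on the smallest singular value of the very matrix being estimated.

This work determines the worst-case sample complexity of the problem up to an absolute constant, and attains it in polynomial time. We keep the observable operators but never diagonalize them. We locate candidates for the joint eigenvalues through a singular value function, which is stable regardless of gaps. A semidefinite program and a determinantal sampling step then select exactly $k$ candidates, with the right multiplicities. When the moments are accurate in Frobenius norm, the error is proportional to the noise, with no factor depending on $k$, the dimension, or the configuration of the means. When they are accurate only in spectral norm, the loss is polylogarithmic in $k$. Under the concentration hypothesis of \citet{AHK12}, the factor~\eqref{eq:old} becomes $\sqrt{k}\,\ln^{5/2}(2k)\,\kappa(M_1)$, and their rank condition on the third view can be dropped. The running time is a polynomial of high degree, so the contribution is theoretical.

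\subsection{Related work}

\noindent{\bf Spectral and tensor methods}.
The use of simultaneous diagonalization for these models goes back to \citet{Chang96}. \citet{AGHKT14} replaced it with whitening and a tensor power method. For identically distributed bounded views with pair moment matrix $P_{1,2}$, the resulting guarantee of \citet{SADX14} requires on the order of $k^2/\sigma_k(P_{1,2})^3$ samples before it applies. In that setting we need $O(1/(\sigma_k(P_{1,2})\eps)^2)$ samples in total. \citet{MSS16} decompose orthogonal tensors under constant error in the spectral norm of an unfolding. This removes powers of $k$ from the decomposition step, but the reduction to the orthogonal case still needs all three views to have full rank and depends on their conditioning. \citet{BJR16} give asymptotic theory for estimators based on joint diagonalization. Work on Kruskal's condition \citep{BCV14,Sivan26} relaxes the rank assumptions in a different direction and does not aim at sharp sample complexity.

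\smallskip
\noindent{\bf Minimax theory}.
\citet{ANG21} find sharp rates for the parameters of two-state discrete HMMs. Our lower bound uses a device that also appears in their work: two components are moved so that only the third-order moments change. \citet{TCKTZ26} study minimax estimation of the joint distribution of a discrete multi-view model, rather than of its components. We know of no earlier estimator of the component means that is optimal up to a constant uniformly in $k$, the weights and the singular values.

\smallskip
\noindent{\bf Joint eigenvalue problems}.
\citet{Kahan75} showed that an arbitrary perturbation of one Hermitian matrix moves its eigenvalues by at most a constant times its Frobenius norm, and by at most $O(\log k)$ times its spectral norm. Our perturbation results are algorithmic analogues for arbitrarily many matrices. For symmetric families, \citet{HK22} prove a gap-free bound for diagonalizing a random combination, with a loss polynomial in the size. For non-symmetric families, \citet{HKP24} bound the error of Rayleigh quotients to first order in the noise, and note that their analysis does not cover clusters of close eigenvalues. The bounds here are non-asymptotic and uniform over all spectra.

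\smallskip
\noindent{\bf Techniques}.
Several ingredients are borrowed. We use random projection \citep{JL84}, the quadratic pseudospectrum \citep{CLV23}, and determinantal sampling \citep{HKPV06}. Norm-reducing similarities are due to \citet{Eberlein62}, and their gradient form is a case of the algorithms of \citet{BFGOWW19}. The spectral norm analysis uses Fourier averaging as in \citet{BDM83} and \citet{Hastings09}, exponential weights as in \citet{CT73}, and a Schur multiplier studied by \citet{Davies88}.

\subsection{Outline}

Section~\ref{sec:warm} treats symmetric operators. Section~\ref{sec:general} reduces the general model to that case and states the upper and lower bounds. Section~\ref{sec:app} gives applications. The proofs are in the appendices.

\subsection{Notations}

We assume $k\ge2$, and write $[k]:=\{1,\dots,k\}$ and $L:=\lceil7\ln(4k)\rceil$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. Vectors carry the Euclidean norm $\|\cdot\|$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\F$ are the spectral and Frobenius norms, and $\star$ stands for either $2$ or $\F$. We write $\sigma_k$ for the $k$-th largest singular value and $\kappa:=\sigma_1/\sigma_k$.

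The norm of a tuple $X=(X_1,\dots,X_m)$ of matrices or vectors is the norm of its vertical stack. Thus $\|X\|_2^2=\|\sum_aX_a^\t X_a\|_2$. Transposes, sums and products with a single matrix act on each member of the tuple. We put $\sym X:=(X+X^\t)/2$, $\sk X:=(X-X^\t)/2$ and $\tn{X}_\star:=\max\{\|X\|_\star,\|X^\t\|_\star\}$. For $y\in\R^m$, let $X-y:=(X_a-y_aI)_a$ and $X(y):=\sum_ay_aX_a$. We use throughout that
\[
\|SXS'\|_\star\le\|S\|_2\|X\|_\star\|S'\|_2
\qquad\text{and}\qquad
\|X(y)\|_2\le\|y\|\,\|X\|_2 .
\]
For a list $\mu=(\mu_1,\dots,\mu_k)$ of points in $\R^m$, let $D_\mu$ be the tuple whose $a$-th member is $\diag((\mu_1)_a,\dots,(\mu_k)_a)$. Two lists, or the columns of two matrices, are compared by
\[
\dist(\hat\mu,\mu):=\min_{\tau}\max_{j\in[k]}\|\hat\mu_j-\mu_{\tau(j)}\| ,
\]
where $\tau$ ranges over permutations. This distance is computable by bipartite matching.

Running times are expected numbers of real arithmetic operations, with symmetric eigendecomposition, elementary functions and Gaussian sampling as primitives. Convex programs are solved only to a stated additive accuracy, for example by the ellipsoid method \citep{GLS88}.

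\section{Warm-up: symmetric observable operators}\label{sec:warm}

\subsection{Setting}

Suppose we are given a tuple $A$ of $m$ real symmetric $k\times k$ matrices of the form
\begin{equation}\label{eq:sym}
A=Q(D_\mu+F)Q^\t .
\end{equation}
The orthogonal matrix $Q$, the points $\mu_1,\dots,\mu_k\in\R^m$ and the noise $F$ are unknown, and the goal is to estimate $\mu$. This situation arises when the first two views have the same means, as in a bag-of-words model, and are whitened by their pair moments. Nothing is assumed about the distances between the $\mu_j$, so $A$ need not determine $Q$ even approximately.

\subsection{Joint eigenvalue estimator and its guarantee}

Consider the function $y\mapsto\min_{\|u\|=1}\|(A-y)u\|$. Without noise it equals the distance from $y$ to the nearest $\mu_j$, and noise changes it by at most $\|F\|_2$. After a random projection to dimension $L$, the set where it is small can be covered by an adaptive grid of polynomial size.

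The grid shows where the $\mu_j$ are, but not how many lie in each region. Clustering does not settle this, because the points may form long chains whose links are shorter than the noise level. We instead find an isometry $V$ from $\R^k$ into a larger space whose coordinates are labeled by grid points, such that $V$ nearly carries the projected operators to multiplication by the labels. We then sample $k$ coordinates with probability equal to a squared minor. A nonzero term in the expansion of a determinant is a perfect matching, and this is the source of the permutation in the guarantee. The procedure is given in Figure~\ref{fig:S}.

\begin{figure}[t]
\framebox[\textwidth]{\small\begin{minipage}{0.95\textwidth}
\textbf{Algorithm S}. Input: a symmetric tuple $A$, a mode $\star\in\{\F,2\}$, a tolerance $\zeta>0$.
\begin{enumerate}
\item Draw $G\in\R^{L\times m}$ with independent $\mathcal N(0,1/L)$ entries. Put $A'_l:=\sum_aG_{la}A_a$ for $l\in[L]$, and $\rho(y):=\min_{\|u\|=1}\|(A'-y)u\|$ for $y\in\R^L$.

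\item Start from the cube $[-2\|A'\|_2,2\|A'\|_2]^L$. Recursively split a cube with center $y$ and half-diagonal $r$ into $2^L$ equal cubes whenever $r>\zeta/\sqrt k$ and $\rho(y)\le2r$. Let $\mathcal Y$ be the set of centers of all cubes encountered.

\item Over $k\times k$ matrices $\Pi_y\succeq0$ with $\sum_{y\in\mathcal Y}\Pi_y=I$, minimize to within $\zeta^2$ the trace (mode $\F$) or the largest eigenvalue (mode $2$) of
\[
\Psi:=\textstyle\sum_{y\in\mathcal Y}\sum_{l\in[L]}(A'_l-y_lI)\,\Pi_y\,(A'_l-y_lI).
\]
Stack the matrices $\Pi_y^{1/2}$ into $V\in\R^{n\times k}$, where $n:=k|\mathcal Y|$. Label row $i$ by the point $z_i\in\mathcal Y$ of its block, and put $Z:=D_{(z_1,\dots,z_n)}$.

\item In mode $\F$, let $U:=V$. In mode $2$, put $b:=10\sqrt L\,(\|ZV-VA'\|_2+\zeta)$, and let $U\in\R^{n\times k}$ hold the top $k$ orthonormal eigenvectors of the matrix
\[
S_{ii'}:=(VV^\t)_{ii'}\exp\bigl(-\|z_i-z_{i'}\|^2/(2b^2)\bigr).
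\]

\item Draw a $k$-element set $J\subseteq[n]$ with probability $\det(U_J)^2$, where $U_J$ consists of the rows in $J$.

\item For each $i\in J$, take a unit vector $u$ attaining $\rho(z_i)$ and output $(u^\t A_au)_{a\in[m]}$.
\end{enumerate}
\end{minipage}}
\caption{Joint eigenvalue estimator for symmetric tuples (Algorithm S).}
\label{fig:S}
\end{figure}

\begin{theorem}\label{thm:sym}
Let $A$ satisfy~\eqref{eq:sym}. Algorithm S runs in time polynomial in $k$, $m$ and $\|A\|_\F/\zeta$. With probability at least $7/8$, its output satisfies
\[
\dist(\hat\mu,\mu)\le
\begin{cases}
C\,(\|F\|_\F+\zeta)&\text{in mode }\F,\\
C\,L^{3/2}(\|F\|_2+\zeta)&\text{in mode }2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:S}. The noise need not be small, and the algorithm is not told its size.

\section{A gap-free method of moments for multi-view mixtures}\label{sec:general}

\subsection{General setting}

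Let $h\in[k]$ be hidden, with $\Pr[h=j]=w_j$, and let $x_1,x_2,x_3\in\R^d$ be conditionally independent given $h$. Views of smaller dimension are padded with zeros. Let $M_v\in\R^{d\times k}$ have columns $\mu_{v,j}:=\E[x_v\mid h=j]$. Put $W:=\diag(w_1,\dots,w_k)$, $w_{\min}:=\min_jw_j$ and $\mu_{\max}:=\max_j\|\mu_{3,j}\|$. The model is \emph{discrete} if each $x_v$ is a coordinate vector, encoding one of $d$ symbols.

\begin{condition}[Non-degeneracy of two views]\label{cond}
All $w_j$ are positive, and $M_1$ and $M_2$ have rank $k$.
\end{condition}

The matrix $M_3$, which we wish to estimate, is unrestricted. The strength of the first two views is measured by
\[
s:=\max_{\Lambda}\ \sigma_k(M_1\Lambda)\,\sigma_k(M_2W\Lambda^{-1}),
\]
where $\Lambda$ ranges over positive diagonal matrices. The maximum is attained, since the objective is continuous, invariant under scaling $\Lambda$, and tends to zero as $\kappa(\Lambda)\to\infty$.

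\subsection{Observable operators and balancing}

Let $P_{1,v}:=\E[x_1x_v^\t]$ for $v=2,3$, and let $P_{1,2,3}$ be the tuple $(\E[x_1x_2^\t(x_3)_a])_{a\in[d]}$. Conditional independence gives
\[
P_{1,v}=M_1WM_v^\t,\qquad P_{1,2,3}=M_1D_{M_3}WM_2^\t .
\]
Since $P_{1,2}=(M_1\Lambda)(M_2W\Lambda^{-1})^\t$, we have
\begin{equation}\label{eq:s}
\max\Bigl\{w_{\min}\,\sigma_k(M_1)\,\sigma_k(M_2),\ \frac{\sigma_k(P_{1,2})}{\kappa(M_1)}\Bigr\}\le s\le\sigma_k(P_{1,2}),
\end{equation}
where the lower bounds come from $\Lambda=W^{1/2}$ and $\Lambda=I$. If $M_1=M_2$, then $s=\sigma_k(P_{1,2})$.

Given estimates $\hat P_{1,2}$ and $\hat P_{1,2,3}$, let $U_1$ and $U_2$ hold the top $k$ left and right singular vectors of $\hat P_{1,2}$. The empirical observable operators of \citet{AHK12} form the tuple
\begin{equation}\label{eq:B}
\hat B:=(U_1^\t\hat P_{1,2,3}U_2)(U_1^\t\hat P_{1,2}U_2)^{-1}.
\end{equation}
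We measure their error in the unknown eigenbasis, in terms of
\[
\Delta_\star:=\tn{\hat P_{1,2,3}-P_{1,2,3}}_\star+\mu_{\max}\|\hat P_{1,2}-P_{1,2}\|_\star .
\]

\begin{lemma}\label{lem:op}
Assume Condition~\ref{cond} and $\|\hat P_{1,2}-P_{1,2}\|_2\le s/4$. Then $\hat B=R(D_{M_3}+E)R^{-1}$, where $\kappa(R)\le2\|P_{1,2}\|_2/s$ and $\tn{E}_\star\le2\Delta_\star/s$ for both values of $\star$.
\end{lemma}

The next lemma replaces $R$ by an orthogonal matrix. Its error bounds do not involve $\kappa(R)$.

\begin{lemma}[Balancing]\label{lem:bal}
Let $B=R(D_\mu+E)R^{-1}$ be a tuple of $m$ real $k\times k$ matrices, with $R$ real. Given $B$, a mode $\star$ and $\zeta>0$, one can compute a symmetric tuple $A=Q(D_\mu+F)Q^\t$, with $Q$ orthogonal, such that
\[
\|F\|_\F\le4\|E\|_\F+\zeta\quad\text{in mode }\F,\qquad
\|F\|_2\le CL\,(\tn{E}_2+\zeta)\quad\text{in mode }2.
\]
The time is polynomial in $k$, $m$ and $\|B\|_\F/\zeta$. Mode $2$ also takes a bound $K\ge\kappa(R)$, and its time is polynomial in $\log K$.
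\end{lemma}

\subsection{Main result: estimation procedure and sample complexity}

Figure~\ref{fig:M} combines these steps.

\begin{figure}[h]
\framebox[\textwidth]{\small\begin{minipage}{0.95\textwidth}
\textbf{Algorithm M}. Input: $\hat P_{1,2}$, $\hat P_{1,2,3}$, $k$, a mode $\star$, a tolerance $\zeta$, and in mode $2$ a bound $K$.
\begin{enumerate}
\item Form $\hat B$ as in~\eqref{eq:B}. If it is undefined or zero, return the zero matrix.
\item Balance $\hat B$ by Lemma~\ref{lem:bal} to obtain a symmetric tuple $A$.
\item Run Algorithm S on $A$, and return its $k$ points as the columns of $\hat M_3$.
\end{enumerate}
\end{minipage}}
\caption{Gap-free method of moments estimator (Algorithm M).}
\label{fig:M}
\end{figure}

Lemmas~\ref{lem:op} and~\ref{lem:bal} and Theorem~\ref{thm:sym}, applied in turn, give a guarantee for arbitrary moment errors.

\begin{theorem}\label{thm:pert}
Assume Condition~\ref{cond} and $\|\hat P_{1,2}-P_{1,2}\|_2\le s/4$. In mode $2$, assume also that $K\ge2\|P_{1,2}\|_2/s$. With probability at least $7/8$, Algorithm M returns $\hat M_3$ with
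\[
\dist(\hat M_3,M_3)\le
\begin{cases}
C\,(\Delta_\F/s+\zeta)&\text{in mode }\F,\\
C\,L^{5/2}(\Delta_2/s+\zeta)&\text{in mode }2.
\end{cases}
\]
\end{theorem}

Our main theorem follows by inserting empirical moments and taking a median of several runs.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume Condition~\ref{cond}, and let $\eps,\delta\in(0,1)$. In each case below, an estimator given only $k$, $\delta$ and $N$ independent samples runs in time polynomial in $N$, $d$ and $k$, and satisfies $\dist(\hat M_3,M_3)\le\eps$ with probability at least $1-\delta$.
\begin{enumerate}
\item $\E[\|x_v\|^2\mid h=j]\le1$ for all $v$ and $j$, and
\[
N\ge C\cdot\frac{\ln(2/\delta)}{s^2\eps^2}.
\]
\item $\|x_v\|\le1$ almost surely for all $v$, $\|\E[x_vx_v^\t]\|_2\le p\le1$ for $v=1,2$, and
\[
N\ge C\cdot\frac{p\,\ln^5(2k)\,\ln(2d/\delta)}{s^2\eps^2}.
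\]
\end{enumerate}
\end{theorem}

Every discrete model meets the moment assumptions of both cases, with $p$ the largest marginal probability of a symbol. By~\eqref{eq:s}, one may replace $s$ by $w_{\min}\sigma_k(M_1)\sigma_k(M_2)$. The next theorem shows that the resulting bounds are sharp.

\begin{theorem}\label{thm:lower}
Let $4\le k\le d$, $0<w\le1/(2k)$, $4/k\le p\le1$, $\alpha_1,\alpha_2,\alpha_3\in(0,1/3]$, $0<\eps\le\alpha_3/8$ and $0<\delta\le1/8$. Consider the discrete models with $w_{\min}\ge w$, with $\sigma_k(M_v)\ge\alpha_v$ for $v=1,2,3$, and with all marginal symbol probabilities at most $p$. Any estimator that achieves $\dist(\hat M_3,M_3)\le\eps$ with probability at least $1-\delta$ on every such model needs
\[
N\ge\frac{p\,\ln(1/(4\delta))}{42000\,(w\alpha_1\alpha_2\eps)^2}.
\]
\end{theorem}

\noindent{\bf On optimality}.
With $p=1$, the two theorems show that the minimax sample complexity is
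\[
\Theta\biggl(\frac{\ln(1/\delta)}{(w\alpha_1\alpha_2\eps)^2}\biggr)
\]
throughout the stated range, with absolute constants. In particular, a promise that $M_3$ is well conditioned does not help in the worst case. For smaller $p$, the bounds agree up to logarithmic factors. These are minimax statements, and particular models may be easier.

\smallskip
For a direct comparison with \citet{AHK12}, we also work under their abstract hypothesis.

\begin{condition}[Concentration; \citealp{AHK12}]\label{cond:conc}
The estimate $\hat P_{1,3}$ is independent of $\hat P_{1,2,3}$. For every $\delta\in(0,1)$, $v\in\{2,3\}$ and fixed unit vector $\eta$, each of the following holds with probability at least $1-\delta$:
\[
\|\hat P_{1,v}-P_{1,v}\|_2\le C_{1,v}f(N,\delta),\qquad
\|\hat P_{1,2,3}(\eta)-P_{1,2,3}(\eta)\|_2\le C_{1,2,3}f(N,\delta).
\]
\end{condition}

\begin{theorem}\label{thm:abs}
Assume Conditions~\ref{cond} and~\ref{cond:conc}, and $C_{1,2}f(N,\delta)\le s/4$. Let $\omega$ be the largest norm of a row of the pseudoinverse $(M_1W)^\dagger$. One singular value decomposition and $O(\ln(2/\delta))$ runs of Algorithm M in mode $2$, with tolerance $\zeta$ and $K\ge2\|P_{1,2}\|_2/s$, yield with probability at least $1-4\delta$ an estimate with
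\[
\dist(\hat M_3,M_3)\le CL^{5/2}\biggl(\frac{\sqrt k\,C_{1,2,3}f(N,\delta/k)+\mu_{\max}C_{1,2}f(N,\delta)}{s}+\zeta\biggr)+2\omega\,C_{1,3}f(N,\delta).
\]
\end{theorem}

\noindent{\bf On the earlier bound}.
Suppose $M_3$ has rank $k$, and put $\xi:=\max_{\|\eta\|=1}\|P_{1,2,3}(\eta)\|_2$. Theorem~3.1 of \citet{AHK12} gives an error of order
\[
\Upsilon\cdot\biggl(\frac{C_{1,2,3}f(N,\delta/k)}{\sigma_k(P_{1,2})}+\frac{\xi\,C_{1,2}f(N,\delta)}{\sigma_k(P_{1,2})^2}\biggr)+\frac{\mu_{\max}C_{1,3}f(N,\delta)}{\sigma_k(P_{1,3})},
\]
with $\Upsilon$ equal to~\eqref{eq:old}. Appendix~\ref{app:abs} checks that $\mu_{\max}\le\xi/\sigma_k(P_{1,2})$ and $\omega\le\mu_{\max}/\sigma_k(P_{1,3})$. By~\eqref{eq:s}, Theorem~\ref{thm:abs} therefore gives the same expression with $\Upsilon=\sqrt k\,L^{5/2}\kappa(M_1)$, apart from the numerical tolerance. Since $\gamma\le2\mu_{\max}$, their requirement on $N$ also implies ours, up to an absolute constant.

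\smallskip
\noindent{\bf On the logarithms}.
Some logarithmic loss is unavoidable when $\mu$ is recovered from $B=R(D_\mu+E)R^{-1}$ with an error depending only on $k$ and $\tn{E}_2$. Following \citet{Kahan75}, take the single matrix with $B_{ij}=1/(j-i)$ for $j>i$ and zeros elsewhere. Hilbert's inequality gives $\|\sk B\|_2\le\pi/2$, and the all-ones vector shows that $\sym B$ has an eigenvalue of at least $\ln k-1$. Yet $B$ is nilpotent, so it is also similar to arbitrarily small matrices. We do not know the best exponent between $1$ and $5/2$.

\section{Applications}\label{sec:app}

\subsection{Document topic models}

Suppose each document has one topic and supplies three words. Then $M_1=M_2=M_3$ and $s=\sigma_k(P_{1,2})$, so
\[
N=O\biggl(\frac{\ln(2/\delta)}{\sigma_k(P_{1,2})^2\eps^2}\biggr)
\]
documents determine every topic to Euclidean accuracy $\eps$. The exponent of $\sigma_k(P_{1,2})$ is optimal, because the models in the proof of Theorem~\ref{thm:lower} are topic models when $\alpha_1=\alpha_2=\alpha_3$. If $w_{\min}\gtrsim1/k$, $\sigma_k(M_1)\gtrsim1$ and $p\lesssim1/k$, the second case of Theorem~\ref{thm:main} needs only $k/\eps^2$ documents, up to logarithmic factors.

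\subsection{Multi-view Gaussian mixture models}

Suppose $x_v$ given $h=j$ is Gaussian with covariance $\Sigma_{v,j}$, and let $b_v^2$ bound $\|\mu_{v,j}\|^2+\tr\Sigma_{v,j}$ for all $j$. After rescaling the views, Theorem~\ref{thm:main} gives error $\eps b_3$ from $O(b_1^2b_2^2\ln(2/\delta)/(s\eps)^2)$ samples. Because $M_3$ is unrestricted, $x_3$ may be replaced by any square-integrable feature vector, with $b_3^2$ bounding its conditional second moments. The choice $(x_3,x_3\otimes x_3)$ estimates means and second moments under a common permutation, and hence also the covariances.

\subsection{Hidden Markov models}

Consider a discrete HMM with positive initial distribution $\pi$, and with transition matrix $T$ and emission matrix $O$ of rank $k$. Take $h$ to be the second state, the first and third observations to be views $1$ and $2$, and the middle observation to be view $3$. By Proposition~4.2 of \citet{AHK12}, $M_1W=O\diag(\pi)T^\t$, $M_2=OT$ and $M_3=O$. The choice $\Lambda=W$ gives $s\ge\pi_{\min}\sigma_k(O)^2\sigma_k(T)^2$. So all columns of $O$ are recovered to accuracy $\eps$ from
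\[
N\ge C\cdot\frac{\ln(2/\delta)}{\pi_{\min}^2\,\sigma_k(O)^4\,\sigma_k(T)^4\,\eps^2}
\]
independent triples. We make no optimality claim within the Gaussian or HMM subclasses.

\appendix

\section{Analysis of Algorithm S}\label{app:S}

Put $\mu'_j:=G\mu_j$ and $F'_l:=\sum_aG_{la}F_a$, so that $A'=Q(D_{\mu'}+F')Q^\t$. The members of $F$ are symmetric because those of $A$ are. Standard facts used below are listed in Appendix~\ref{app:std}.

\subsection{Random projection}

\begin{lemma}\label{lem:jl}
Fix $\star$. With probability at least $1-\frac1{32}-\frac1{36}$, we have $\|\mu_i-\mu_j\|\le2\|\mu'_i-\mu'_j\|$ for all $i,j$, and $\|F'\|_\star\le6\|F\|_\star$.
\end{lemma}

\begin{proof}
For fixed $x\ne0$, the Chernoff bound for $\chi^2_L$ gives
\[
\Pr[\|Gx\|\le\|x\|/2]\le(e^{3/4}/4)^{L/2}\le e^{-0.3L}\le(4k)^{-2}.
\]
So the first claim fails with probability at most $1/32$. For $\star=\F$, the second claim follows from $\E\|F'\|_\F^2=\|F\|_\F^2$ and Markov's inequality.

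For $\star=2$, we may assume $\|F\|_2=1$. Let $g$ be a standard Gaussian vector. We bound moments as in \citet{Buchholz01}. By Wick's formula, $\E F(g)^{2q}$ is a sum over $(2q-1)!!$ pairings of terms $\sum F_{a_1}\cdots F_{a_{2q}}$ in which paired indices agree. Each such term is a product of $2q$ operators. Reading from the right, the first occurrence of an index applies the stack of $F$, and the second applies the transpose of the stack, in each case tensored with the identity on the other open indices. Each term therefore has norm at most one, and
\[
\bigl\|\E\exp(F(g)^2/4)\bigr\|_2\le\sum_{q\ge0}\frac{(2q-1)!!}{4^q\,q!}=\sqrt2 .
\]
Let $g_1,\dots,g_L$ be the rows of $\sqrt L\,G$. Applying the Golden--Thompson inequality $L$ times, with independence, gives $\E\tr\exp(\sum_lF(g_l)^2/4)\le k2^{L/2}$. Since $L\|F'\|_2^2=\|\sum_lF(g_l)^2\|_2$, we get $\Pr[\|F'\|_2>2]\le k2^{L/2}e^{-L}\le1/36$.
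\end{proof}

\subsection{The adaptive grid}

\begin{lemma}\label{lem:grid}
For any symmetric tuple $A'$, Step 2 creates at most $13^Lk$ cubes at each depth. For every $x\in\R^L$ there is $y\in\mathcal Y$ with $\|x-y\|\le2\rho(x)+\zeta/\sqrt k$.
\end{lemma}

\begin{proof}
The function $\rho$ is $1$-Lipschitz, and $\rho(y)^2$ is the least eigenvalue of $\sum_l(A'_l-y_lI)^2$. For symmetric $H$ and $t>0$, the Golden--Thompson inequality gives
\[
\int_\R\tr e^{H-t(A'_l-y_lI)^2}dy_l\le\tr\Bigl(e^H\int_\R e^{-t(A'_l-y_lI)^2}dy_l\Bigr)=\sqrt{\pi/t}\,\tr e^H .
\]
Integrating one coordinate at a time, we get $\int e^{-t\rho(y)^2}dy\le k(\pi/t)^{L/2}$. With $t=L/(18r^2)$, this shows that $\{\rho\le3r\}$ has volume at most $k(18\pi er^2/L)^{L/2}$. A cube of half-diagonal $r$ that is split lies in this set and has volume $(4r^2/L)^{L/2}$. So at most $k(9\pi e/2)^{L/2}\le6.5^Lk$ cubes are split at each depth, which proves the first claim.

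If $x$ is outside the initial cube, then $\rho(x)\ge\|x\|-\|A'\|_2\ge\|x\|/2$, and $y=0$ works. Otherwise $x$ lies in a cube that is not split, with center $y$ and half-diagonal $r\ge\|x-y\|$. Then either $r\le\zeta/\sqrt k$, or $\rho(y)>2r$ and hence $\rho(x)>r$.
\end{proof}

The depth is $O(\log(2+k\|A'\|_2/\zeta))$, and $13^Lk=O(k^{19})$. Step 3 is a convex program of polynomial size, over a bounded set with the strictly feasible point $\Pi_y=I/|\mathcal Y|$. The matrix $U$ has orthonormal columns in both modes, since $V^\t V=\sum_y\Pi_y=I$. Hence Step 5 samples a projection determinantal process, which takes polynomial time \citep{HKPV06}. As $\|A'\|_2\le\|G\|_\F\|A\|_\F$, the running time claim of Theorem~\ref{thm:sym} follows.

\subsection{The semidefinite program}

The block of $Z_lV-VA'_l$ indexed by $y$ is $\Pi_y^{1/2}(y_lI-A'_l)$. Therefore the objective in Step 3 equals $\|ZV-VA'\|_\star^2$. Replacing $A$, $\Pi_y$ and $V$ by $Q^\t AQ$, $Q^\t\Pi_yQ$ and $VQ$ preserves this objective, the function $\rho$, the matrix $VV^\t$ and the law of the output. So we assume from now on that $Q=I$. Put
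\[
\nu:=4\|F'\|_\star+3\zeta .
\]

\begin{lemma}\label{lem:sdp}
We have $\|ZV-VA'\|_\star+\zeta\le\nu$ and $\|ZV-VD_{\mu'}\|_\star\le\nu$.
\end{lemma}

\begin{proof}
Testing with the coordinate vector $e_j$ gives $\rho(\mu'_j)\le\|F'e_j\|$. By Lemma~\ref{lem:grid}, there is $y^{(j)}\in\mathcal Y$ with $r_j:=\|y^{(j)}-\mu'_j\|\le2\|F'e_j\|+\zeta/\sqrt k$. Consider the feasible point $\Pi_y=\sum_{j:y^{(j)}=y}e_je_j^\t$, and let $V_0$ be the corresponding stack. The stack of $ZV_0-V_0D_{\mu'}$ has orthogonal columns of lengths $r_1,\dots,r_k$. Its norm is thus at most $2\|F'\|_\star+\zeta$, and so $\|ZV_0-V_0A'\|_\star\le3\|F'\|_\star+\zeta$. Near-optimality gives $\|ZV-VA'\|_\star\le3\|F'\|_\star+2\zeta$, and both claims follow.
\end{proof}

\subsection{Determinantal rounding}

Call $\tilde V\in\R^{n\times k}$ \emph{$r$-local} if $\tilde V_{ij}=0$ whenever $\|z_i-\mu'_j\|>r$.

\begin{lemma}\label{lem:round}
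Suppose $\|U-\tilde V\Xi\|_\F\le1/4$ for some $r$-local $\tilde V$ and some $\Xi\in\R^{k\times k}$. Then $\dist((z_i)_{i\in J},\mu')\le r$ with probability at least $15/16$.
\end{lemma}

\begin{proof}
The hypothesis forces $\tilde V$ to have rank $k$. Let $\tilde U$ be an orthonormal basis of its range. If $\det\tilde U_J\ne0$, then $\det\tilde V_J\ne0$, and a nonzero term of this determinant matches the rows in $J$ to the points $\mu'_j$ within distance $r$. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality,
\[
\det(\tilde U^\t U)^2=\Bigl(\sum_J\det\tilde U_J\det U_J\Bigr)^2\le\sum_{J:\det\tilde U_J\ne0}\det(U_J)^2=\Pr[\det\tilde U_J\ne0].
\]
The left side is $\det(I-H)$, where $H:=U^\t(I-\tilde U\tilde U^\t)U$ satisfies $0\preceq H\preceq I$. It is therefore at least $1-\tr H\ge1-\|U-\tilde V\Xi\|_\F^2\ge15/16$.
\end{proof}

\begin{lemma}\label{lem:local}
The hypothesis of Lemma~\ref{lem:round} holds with $r=4\nu$ in mode $\F$, and with $r=30L\sqrt{L+1}\,\nu$ in mode $2$.
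\end{lemma}

\begin{proof}
In mode $\F$, Lemma~\ref{lem:sdp} says that $\sum_{i,j}V_{ij}^2\|z_i-\mu'_j\|^2\le\nu^2$. Obtain $\tilde V$ by zeroing the entries of $V$ with $\|z_i-\mu'_j\|>4\nu$, and take $\Xi=I$.

In mode $2$, we show that $\range(U)$ is very close to the range of a matrix with Gaussian decay. Let $g$ be a standard Gaussian vector in $\R^L$, so that $\E e^{\ii\langle g,x\rangle/b}=e^{-\|x\|^2/(2b^2)}$ and $\E\|g\|\le\sqrt L$. For any symmetric tuple $X$ of $k\times k$ matrices, differentiating $t\mapsto e^{\ii tZ(g)/b}Ve^{\ii(1-t)X(g)/b}$ gives
\begin{equation}\label{eq:duh}
\|e^{\ii Z(g)/b}V-Ve^{\ii X(g)/b}\|_2\le\|g\|\,\|ZV-VX\|_2/b .
\end{equation}

\emph{Spectral gap.} We have $S=\E[e^{\ii Z(g)/b}VV^\t e^{-\ii Z(g)/b}]$. Both matrices on the left of~\eqref{eq:duh} are isometries, so the choice $X=A'$ gives
\[
\|S-VV^\t\|_2\le2\sqrt L\,\|ZV-VA'\|_2/b\le1/5 .
\]
By Weyl's inequality, $S=U\Lambda U^\t+U_\perp\Lambda_\perp U_\perp^\t$ with $\Lambda\succeq\frac45I$ and $\|\Lambda_\perp\|_2\le\frac15$. From $(I-\Lambda_\perp)U_\perp^\t V=U_\perp^\t(VV^\t-S)V$ we get $\|U_\perp^\t V\|_2\le1/4$, and so $\sigma_k(U^\t V)\ge\sqrt{15}/4$.

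Put $b_0:=10\sqrt L\,\nu$, which is at least $b$ by Lemma~\ref{lem:sdp}. Define
\[
V_1:=\E[e^{\ii Z(g)/b_0}Ve^{-\ii D_{\mu'}(g)/b_0}],
\qquad\text{that is,}\qquad
(V_1)_{ij}=V_{ij}\,e^{-\|z_i-\mu'_j\|^2/(2b_0^2)} .
\]
Applying~\eqref{eq:duh} with $b_0$ and $X=D_{\mu'}$ gives $\|V_1-V\|_2\le1/10$. Hence $\sigma_k(U^\t V_1)\ge1/2$ and $\|U_\perp^\t V_1\|_2\le1/2$. Let $V_2:=S^LV_1$ and $\Xi:=(\Lambda^LU^\t V_1)^{-1}$. Then
\begin{equation}\label{eq:power}
\|\Xi\|_2\le2(5/4)^L,\qquad
\|V_2\Xi-U\|_2=\|\Lambda_\perp^LU_\perp^\t V_1\Xi\|_2\le4^{-L}.
\end{equation}

\emph{Decay.} For $\theta\in\R^L$, completing the square gives
\[
e^{\langle\theta,x\rangle}e^{-\|x\|^2/(2b^2)}=e^{b^2\|\theta\|^2/2}\,\E e^{\ii\langle g,x-b^2\theta\rangle/b}.
\]
Thus $e^{Z(\theta)}Se^{-Z(\theta)}$ is $e^{b^2\|\theta\|^2/2}$ times an average of matrices of norm one. In the same way, $\|e^{Z(\theta)}V_1e^{-D_{\mu'}(\theta)}\|_2\le e^{b_0^2\|\theta\|^2/2}$. With $\lambda^2:=(L+1)b_0^2$, multiplying these bounds gives $\|e^{Z(\theta)}V_2e^{-D_{\mu'}(\theta)}\|_2\le e^{\lambda^2\|\theta\|^2/2}$. In particular, for each column $j$,
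\[
\sum_i(V_2)_{ij}^2\,e^{2\langle\theta,z_i-\mu'_j\rangle}\le e^{\lambda^2\|\theta\|^2}.
\]
Averaging over $\theta\sim\mathcal N(0,I/(4\lambda^2))$ yields $\sum_i(V_2)_{ij}^2\,e^{\|z_i-\mu'_j\|^2/(2\lambda^2)}\le2^{L/2}$.

Obtain $\tilde V$ by zeroing the entries of $V_2$ with $\|z_i-\mu'_j\|>r=3\lambda\sqrt L$. Then $\|V_2-\tilde V\|_\F^2\le k2^{L/2}e^{-9L/2}$. Together with~\eqref{eq:power}, this gives
\[
\|U-\tilde V\Xi\|_\F\le\sqrt k\,\bigl(4^{-L}+2(5/4)^L2^{L/4}e^{-9L/4}\bigr)\le3\sqrt k\,4^{-L}\le1/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

The conclusions of Lemmas~\ref{lem:jl} and~\ref{lem:round}, with $r$ from Lemma~\ref{lem:local}, hold together with probability at least $1-\frac1{32}-\frac1{36}-\frac1{16}\ge\frac78$. Suppose they do. Let $i\in J$ be matched to $j$, and let $u$ attain $\rho(z_i)$. Since $\rho(z_i)\le\rho(\mu'_j)+r\le\|F'\|_2+r$, we have
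\[
\|(D_{\mu'}-\mu'_j)u\|\le\|(A'-z_i)u\|+\|F'\|_2+r\le2r+2\|F'\|_2 .
\]
Moreover, $\|(D_\mu-\mu_j)u\|^2=\sum_{j'}u_{j'}^2\|\mu_{j'}-\mu_j\|^2\le4\|(D_{\mu'}-\mu'_j)u\|^2$. The output for $i$ is therefore within
\[
\|(A-\mu_j)u\|\le4r+4\|F'\|_2+\|F\|_2
\]
of $\mu_j$. The theorem follows because $\|F'\|_2\le\|F'\|_\star\le6\|F\|_\star$ and $\nu\le24\|F\|_\star+3\zeta$. \qed

\section{Proofs and details from Section~\ref{sec:general}}

Lemma~\ref{lem:bal} is proved separately in Appendix~\ref{app:bal}.

\subsection{Proof of Lemma~\ref{lem:op}}

By~\eqref{eq:s} and Weyl's inequality, $\sigma_k(\hat P_{1,2})\ge3s/4$. Let $\Pi$ project onto $\range(M_1)^\perp$. Then
\[
\Pi U_1(U_1^\t\hat P_{1,2}U_2)=\Pi\hat P_{1,2}U_2=\Pi(\hat P_{1,2}-P_{1,2})U_2,
\]
so $\|\Pi U_1\|_2\le1/3$. All principal angles between the $k$-dimensional spaces $\range(U_1)$ and $\range(M_1)$ thus have cosine at least $\sqrt{8/9}$. The same holds for the second view.

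Let $\Lambda$ attain $s$, and put $R:=U_1^\t M_1\Lambda$ and $R_2:=U_2^\t M_2W\Lambda^{-1}$. Then $\|R^{-1}\|_2\|R_2^{-1}\|_2\le9/(8s)$, and
\[
U_1^\t\hat P_{1,2}U_2=R(I+E_0)R_2^\t,\qquad
U_1^\t\hat P_{1,2,3}U_2=R(D_{M_3}+E_1)R_2^\t,
\]
where $\|E_0\|_\star\le\frac9{8s}\|\hat P_{1,2}-P_{1,2}\|_\star$ and $\tn{E_1}_\star\le\frac9{8s}\tn{\hat P_{1,2,3}-P_{1,2,3}}_\star$. In particular $\|E_0\|_2\le9/32$. It follows that $\hat B=R(D_{M_3}+E)R^{-1}$ with
\[
E=(E_1-D_{M_3}E_0)(I+E_0)^{-1}.
\]
Since $\tn{D_{M_3}E_0}_\star\le\mu_{\max}\|E_0\|_\star$, we get $\tn{E}_\star\le\frac{32}{23}\cdot\frac9{8s}\Delta_\star\le2\Delta_\star/s$. Finally, $R=(U_1^\t P_{1,2}U_2)(R_2^\t)^{-1}$ gives $\kappa(R)\le9\|P_{1,2}\|_2/(8s)$. \qed

\subsection{Boosting the confidence}

We use the standard median in a metric space; see \citet{HS16}. Given several candidates, find for each the smallest ball around it that contains more than half of them. The \emph{median} is a candidate whose ball has the least radius.

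\begin{lemma}\label{lem:med}
Suppose each of $q\ge6\ln(1/\delta)$ independent candidates is within $r$ of $M_3$ with probability at least $4/5$. Then their median is within $3r$ of $M_3$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, more than half of the candidates are within $r$ of $M_3$, except with probability $e^{-0.18q}\le\delta$. In that case the median's ball has radius at most $2r$ and contains one of these candidates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $q:=\lceil6\ln(2/\delta)\rceil$. In both cases $s\le\|P_{1,2}\|_2\le1$.

\emph{Case 1.} Split the sample into $q$ groups of size $n:=\lfloor N/q\rfloor$. On the empirical moments of each group, run Algorithm M in mode $\F$ with $\zeta:=\|\hat B\|_\F/n$. Return the median. The running time is polynomial because $\|\hat B\|_\F/\zeta=n$ and balancing in mode $\F$ does not increase the Frobenius norm.

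Conditional independence gives $\E[\|x_1\|^2\|x_2\|^2]\le1$ and $\E[\|x_1\|^2\|x_2\|^2\|x_3\|^2]\le1$. Each moment estimate therefore has mean squared Frobenius error at most $1/n$. With probability at least $17/18$, both errors are at most $6/\sqrt n$, which is at most $s/4$ if $C$ is large. On this event $\Delta_\F\le12/\sqrt n$ and $\|\hat B\|_\F\le\frac4{3s}\|\hat P_{1,2,3}\|_\F\le3/s$. By Theorem~\ref{thm:pert}, each group has error $\lesssim1/(s\sqrt n)$ with probability at least $\frac78-\frac1{18}>\frac45$. Lemma~\ref{lem:med} completes this case.

\emph{Case 2.} Run Algorithm M $q$ times in mode $2$ on the moments of the whole sample, with $\zeta:=\|\hat B\|_\F/N$ and $K:=N$. Return the median. Balancing uses a similarity of condition number at most $\sqrt2K$, so the time is again polynomial.

The stack of $\hat P_{1,2,3}$ is an average of copies of $X:=(x_3\otimes x_1)x_2^\t$. We have $\|X\|_2\le1$, and
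\[
\E[X^\t X]\preceq\E[x_2x_2^\t]\preceq pI,\qquad
\E[XX^\t]\preceq I\otimes\E[x_1x_1^\t]\preceq pI .
\]
The same bounds hold with views $1$ and $2$ exchanged, and for $x_1x_2^\t$. Put $\ell:=\ln(2d/\delta)$. By the matrix Bernstein inequality, with probability at least $1-\delta/2$,
\[
\tn{\hat P_{1,2,3}-P_{1,2,3}}_2+\|\hat P_{1,2}-P_{1,2}\|_2\lesssim\sqrt{p\ell/N}+\ell/N .
\]
The Cauchy--Schwarz inequality gives $s\le\|P_{1,2}\|_2\le p$. Hence $N\ge\ell/p$, and the first term dominates. For large $C$ we also have $\|\hat P_{1,2}-P_{1,2}\|_2\le s/4$, $K\ge2p/s$ and $\zeta\le2/(sN)$. Conditionally on such a sample, Theorem~\ref{thm:pert} and Lemma~\ref{lem:med} give error $\lesssim L^{5/2}\sqrt{p\ell/N}/s$ with probability at least $1-\delta/2$. For large $C$, the error is at most $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the $k$ symbols $+1,-1,3,4,\dots,k$. Put $a_v:=\sqrt2\,\alpha_v<1/2$. For $t\in[1,\sqrt2]$, let $c_1:=t$ and $c_2:=-1/t$, and define a model as follows.
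\begin{itemize}
\item Components $1$ and $2$ have weights $3w/(1+t^2)$ and $3wt^2/(1+t^2)$. In view $v$, component $j\in\{1,2\}$ emits $\pm1$ with probability $(1\pm a_vc_j)/2$.
\item Component $3$ has weight $p/2$. In each view it emits $+1,-1,3$ with probabilities $\frac14,\frac14,\frac12$.
\item Component $j\ge4$ has weight $(1-3w-p/2)/(k-3)$ and always emits $j$.
\end{itemize}
Conditionally on $h\in\{1,2\}$, the first three moments of $c_h$ are $0$, $1$ and $t-1/t$.

\emph{The models belong to the class.} All weights are at least $w$, because $t^2\le2$, $p\ge4/k$ and $1-p/2\ge kw$. The symbols $\pm1$ have probability $3w/2+p/8\le p$, and the symbol $3$ has probability $p/4$. Every other symbol has probability at most $1/(k-3)\le4/k\le p$.

To bound $\sigma_k(M_v)$, it suffices to treat the block of the first three components. For $u\in\R^3$, let $(y_1,y_2,y_3)$ be the coordinates of its image in the orthonormal basis $(e_{+1}+e_{-1})/\sqrt2$, $(e_{+1}-e_{-1})/\sqrt2$, $e_3$. Then
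\[
u_3=2y_3,\qquad u_1+u_2=\sqrt2\,y_1-y_3,\qquad tu_1-u_2/t=y_2/\alpha_v .
\]
The matrix with rows $(1,1)$ and $(t,-1/t)$ has absolute determinant and Frobenius norm both equal to $t+1/t$, so its least singular value is at least one. Hence $\|u\|^2\le7(y_1^2+y_3^2)+y_2^2/\alpha_v^2\le\|y\|^2/\alpha_v^2$, and $\sigma_k(M_v)\ge\alpha_v$.

\emph{Two models with distant means.} Compare the parameter values $1$ and $t:=1+3\eps/\alpha_3\le11/8$. The first column of $M_3$ at $t$ is at distance $\alpha_3(t-1)=3\eps$ from the first column at $1$. It is at distance $\alpha_3(t+1)$ from the second, and at least $1/2$ from the others. So the two mean matrices are at least $3\eps$ apart, and an estimator as in the theorem distinguishes the models with both error probabilities at most $\delta$.

\emph{Their distributions are close.} Since the first two moments of $c_h$ do not depend on $t$, the two laws differ only on the eight outcomes in $\{\pm1\}^3$. On each of these they differ by
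\[
\tfrac{3w}8\,a_1a_2a_3\,(t-1/t)\le\tfrac9{\sqrt2}\,w\alpha_1\alpha_2\eps .
\]
Component $3$ alone gives each of these outcomes probability $p/128$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is thus at most $\chi:=41472\,(w\alpha_1\alpha_2\eps)^2/p$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-N\chi}$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

Let $U_3$ hold the top $k$ right singular vectors of $\hat P_{1,3}$. The model with third view $U_3^\t x_3$ has mean matrix $U_3^\t M_3$ and the same value of $s$. We estimate its third moments by $(\hat P_{1,2,3}(U_3e_a))_{a\in[k]}$. Since $U_3$ is independent of $\hat P_{1,2,3}$, a union bound shows that, with probability at least $1-3\delta$, both pair moment bounds hold and each of these $k$ matrices has error at most $C_{1,2,3}f(N,\delta/k)$. Then
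\[
\Delta_2\le\sqrt k\,C_{1,2,3}f(N,\delta/k)+\mu_{\max}C_{1,2}f(N,\delta).
\]
Estimate $U_3^\t M_3$ by Theorem~\ref{thm:pert} and Lemma~\ref{lem:med}, and multiply the result by $U_3$. This accounts for the first term of the bound.

For the second term, let $y_j^\t$ be the $j$-th row of $(M_1W)^\dagger$, so that $\mu_{3,j}=P_{1,3}^\t y_j$. As $P_{1,3}$ has rank at most $k$,
\[
\|(I-U_3U_3^\t)\mu_{3,j}\|\le\bigl(\sigma_{k+1}(\hat P_{1,3})+\|\hat P_{1,3}-P_{1,3}\|_2\bigr)\|y_j\|\le2\omega\,C_{1,3}f(N,\delta),
\]
where $\sigma_{k+1}:=0$ if $d=k$. This proves the theorem. \qed

\smallskip
We also verify the two inequalities used in the comparison. If $M_3$ has rank $k$, then $y_j\in\range(M_1)=\range(P_{1,3})$, so $\|y_j\|\le\mu_{\max}/\sigma_k(P_{1,3})$. For a unit vector $\eta$, the number $\langle\eta,\mu_{3,j}\rangle$ is an eigenvalue of the exact observable operator in direction $\eta$, whose norm is at most $\xi/\sigma_k(P_{1,2})$. Hence $\mu_{\max}\le\xi/\sigma_k(P_{1,2})$.

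\section{Perturbation analysis for balancing}\label{app:bal}

To prove Lemma~\ref{lem:bal}, we compute a tuple $X$ that is similar to $B$ and has a small skew part, and we return $A:=\sym X$.

Let $X=SYS^{-1}$ be two similar real tuples. By the singular value decomposition of $S$, after separate orthogonal changes of basis for $X$ and $Y$ we have
\begin{equation}\label{eq:nf}
X_{ij}=e^{\theta_i-\theta_j}\,Y_{ij},\qquad\theta_1\le\dots\le\theta_k .
\end{equation}
Here $X_{ij}\in\R^m$ collects the $(i,j)$ entries of the members of $X$. The first lemma shows that a similarity between two nearly symmetric tuples can be replaced by an orthogonal one.

\begin{lemma}\label{lem:rigid}
If $X$ and $Y$ are similar, there is an orthogonal $Q$ with
\[
\|\sym X-Q(\sym Y)Q^\t\|_\star\le c_\star(\|\sk X\|_\star+\|\sk Y\|_\star),
\]
where $c_\F=1$ and $c_2=2\lceil\log_2k\rceil$.
\end{lemma}

\begin{proof}
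It suffices to prove the bound with $Q=I$ under~\eqref{eq:nf}. With $r:=e^{\theta_i-\theta_j}$,
\[
(\sym X-\sym Y)_{ij}=\tfrac{r-1}2(Y_{ij}-Y_{ji}/r),\qquad
(\sk X+\sk Y)_{ij}=\tfrac{r+1}2(Y_{ij}-Y_{ji}/r).
\]
So the first tuple is the second multiplied entrywise by
\[
\frac{r-1}{r+1}=\sign(i-j)\Bigl(1-\frac2{1+e^{|\theta_i-\theta_j|}}\Bigr).
\]
These numbers lie in $[-1,1]$, which settles the Frobenius case.

For the spectral norm, note that an average of multipliers of the form $u_iv_j$ with $|u_i|=|v_j|=1$ cannot increase the norm of a tuple. By P\'olya's criterion, $2/(1+e^{|x|})$ is a characteristic function. So $2/(1+e^{|\theta_i-\theta_j|})$ is such an average, and the factor in parentheses costs at most $2$.

Next let $i_1,i_2,\dots$ be the $\lceil\log_2k\rceil$ binary digits of $i-1$, most significant first. Then
\[
\sign(i-j)=\sum_t\mathbf 1\{i_{t'}=j_{t'}\text{ for all }t'<t\}\cdot\tfrac12\bigl((2i_t-1)-(2j_t-1)\bigr).
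\]
Each summand is again such an average, as one sees by assigning independent random signs to the prefixes. So the sign costs at most $\lceil\log_2k\rceil$.
\end{proof}

The second lemma shows that an approximate stationary point of the Frobenius norm on a similarity class is almost as symmetric as any member of the class. Put $\Gamma(X):=\sum_a(X_aX_a^\t-X_a^\t X_a)$.

\begin{lemma}\label{lem:stat}
If $X$ and $Y$ are similar, then $\|\sk X\|_\F^2\le4\|\sk Y\|_\F^2+2k^{3/2}\|\Gamma(X)\|_\F$.
\end{lemma}

\begin{proof}
Assume~\eqref{eq:nf}. Define $\phi_1:=0$ and $\phi_{i+1}:=\phi_i+\min\{\theta_{i+1}-\theta_i,1\}$, so that $\|\phi\|\le k^{3/2}$. Fix $i>j$, and write $\theta:=\theta_i-\theta_j$, $t:=\phi_i-\phi_j$, $x:=X_{ij}$, $x':=X_{ji}$ and $y:=Y_{ji}-Y_{ij}$. We claim that
\begin{equation}\label{eq:entry}
\|x-x'\|^2\le4\|y\|^2+4t\,(\|x\|^2-\|x'\|^2).
\end{equation}
This is clear if $\theta=0$. Otherwise put $q:=e^{-2\theta}<1$, so that $x'=qx+\sqrt q\,y$. Convexity of the squared norm gives
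\[
\|x-x'\|^2\le2(1-q)^2\|x\|^2+2\|y\|^2,\qquad
\|x'\|^2\le q\|x\|^2+\frac q{1-q}\|y\|^2 .
\]
Since $\min\{\theta,1\}\le t\le\theta$, we have $t\ge(1-q)/2$ and $tq/(1-q)\le\theta/(e^{2\theta}-1)\le1/2$. Therefore $4t(\|x\|^2-\|x'\|^2)\ge2(1-q)^2\|x\|^2-2\|y\|^2$, which proves~\eqref{eq:entry}.

Now $\Gamma(X)_{ii}=\sum_j(\|X_{ij}\|^2-\|X_{ji}\|^2)$. Summing~\eqref{eq:entry} over $i>j$ gives
\[
2\|\sk X\|_\F^2\le8\|\sk Y\|_\F^2+4\sum_i\phi_i\,\Gamma(X)_{ii},
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Let $Y:=D_\mu+E$. For any $X$ similar to $B$, Lemma~\ref{lem:rigid} gives $\sym X=Q(D_\mu+F)Q^\t$ with
\begin{equation}\label{eq:F}
\|F\|_\star\le\tn{E}_\star+c_\star(\|\sk X\|_\star+\tn{E}_\star).
\end{equation}

\emph{Mode $\F$.} We may assume $\beta:=\|B\|_\F>0$. Put $\alpha:=1/(8\beta^2)$. Starting from $X=B$, repeat the update $X\leftarrow e^{-\alpha\Gamma}Xe^{\alpha\Gamma}$, where $\Gamma=\Gamma(X)$, until $\|\Gamma\|_\F\le\zeta^2/(2k^{3/2})$.

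Suppose $\|X\|_\F\le\beta$ before an update, and work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. Then $|\gamma_i|\le\beta^2$, $(\gamma_i-\gamma_j)^2\le2\|\Gamma\|_\F^2$ and $\sum_{i,j}(\gamma_i-\gamma_j)\|X_{ij}\|^2=\|\Gamma\|_\F^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the new squared norm is
\[
\sum_{i,j}e^{-2\alpha(\gamma_i-\gamma_j)}\|X_{ij}\|^2\le\|X\|_\F^2-2\alpha\|\Gamma\|_\F^2+8\alpha^2\beta^2\|\Gamma\|_\F^2=\|X\|_\F^2-\alpha\|\Gamma\|_\F^2 .
\]
So the norm decreases, and there are at most $32k^3(\beta/\zeta)^4$ updates. At termination, Lemma~\ref{lem:stat} gives $\|\sk X\|_\F\le2\|E\|_\F+\zeta$. By~\eqref{eq:F}, $\|F\|_\F\le4\|E\|_\F+\zeta$.

\emph{Mode $2$.} For $I\preceq H\preceq2K^2I$, put $T_a:=(HB_a-B_a^\t H)/2$ and
\[
\Phi_t(H):=\lambda_{\max}\Bigl(\sum_aT_a^\t H^{-1}T_a-t^2H\Bigr).
\]
This function is convex in $H$, because a Schur complement expresses its epigraph as a linear matrix inequality. For $X=H^{1/2}BH^{-1/2}$ we have $\sk X_a=H^{-1/2}T_aH^{-1/2}$. Hence $\Phi_t(H)\le0$ implies $\|\sk X\|_2\le t$. Conversely, $\|\sk X\|_2\le t/2$ implies $\Phi_t(H)\le-3t^2/4$.

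For $t=\zeta,2\zeta,4\zeta,\dots$, minimize $\Phi_t$ to within $\zeta^2/2$, and stop once the value found is nonpositive. The point $H=I$ shows that this happens no later than the first $t\ge2\|B\|_\F$, so the time is polynomial. The matrix $H=\|R\|_2^2(RR^\t)^{-1}$ is also feasible, and for it $X$ is orthogonally similar to $Y$. So the search stops no later than the first $t\ge2\tn{E}_2$. The resulting $X$ has $\|\sk X\|_2\le\max\{\zeta,4\tn{E}_2\}$, and~\eqref{eq:F} gives the claim.
\end{proof}

\section{Standard results}\label{app:std}

\noindent{\bf Golden--Thompson inequality}.
For symmetric matrices $H$ and $H'$, $\tr e^{H+H'}\le\tr(e^He^{H'})$.

\smallskip
\noindent{\bf P\'olya's criterion}.
A continuous even function on $\R$ that equals one at zero, is convex on $[0,\infty)$ and tends to zero at infinity is a characteristic function.

\smallskip
\noindent{\bf Matrix Bernstein inequality} \citep[Theorem~1.6]{Tropp12}.
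Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|_2\le1$, $\|\E XX^\t\|_2\le p$ and $\|\E X^\t X\|_2\le p$, and put $\ell:=\ln((d_1+d_2)/\delta)$. With probability at least $1-\delta$, the average of $N$ independent copies of $X$ is within $C(\sqrt{p\ell/N}+\ell/N)$ of $\E X$ in spectral norm.

\smallskip
\noindent{\bf Bretagnolle--Huber inequality} \citep[Chapter~2]{Tsybakov09}.
If two laws have Kullback--Leibler divergence at most $\chi$, then the two error probabilities of any test between them, based on $N$ independent samples, sum to at least $\frac12e^{-N\chi}$.

\end{document}
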